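\documentclass[12pt,a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,hyperref}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\st}{\mathbf s}
\newcommand{\ry}{\mathsf y}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{setting}[theorem]{Setting}

\begin{document}

\title{Deep neural network approximations\\ without Monte Carlo algorithms:\\
semilinear Kolmogorov PDEs at large times}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The usual way to prove that deep neural networks (DNNs) approximate the solution of a partial differential equation (PDE) without the curse of dimensionality is to let the network imitate a Monte Carlo algorithm which is free of the curse. We show that DNNs also succeed for standard classes of PDEs for which no such algorithm exists.

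We consider equations $\partial_tu=\Delta u+\mu\cdot\nabla u+f(x,u)$ with DNN-approximable coefficients, dimension-independent Lipschitz constants, and solutions which obey a polynomial a priori bound. We treat strongly dissipative drifts and periodic heat equations, with the error measured on $[0,1]^d$, and heat equations on $\R^d$, with the error measured on the Euclidean unit ball. In each setting, $u(T,\cdot)$ is approximated uniformly to accuracy $\varepsilon$ by a rectified DNN with at most $cd^c\varepsilon^{-c}$ parameters, where \emph{$c$ does not depend on $T$}. The nonlinearity need not be small or monotone. The initial value has to be approximable only if $T<c\ln(2d/\varepsilon)$, so all stationary solutions which obey the a priori bound are covered.

Each setting contains a family of problems, with time horizon $O(d^{3/2})$, on which every randomized algorithm needs at least $2^d/3$ evaluations of the data to compute one value of the solution to accuracy $1/5$. The first setting also contains a stationary family with this property.
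\end{abstract}

\tableofcontents

\section{Introduction}

It is by now known for many partial differential equations (PDEs) that deep neural networks (DNNs) approximate their solutions with a number of parameters which is polynomial in the dimension $d$ and in the reciprocal of the accuracy $\varepsilon$. We refer to \cite{GHJW,JSW,GJS,GGJKS} for linear parabolic equations, to \cite{HJKN,CHW,MS} for semilinear parabolic equations, and to \cite{GH,KK} for linear elliptic equations. These works share a strategy. They take a Monte Carlo algorithm which computes one value of the solution at polynomial cost, freeze its random input, and write the resulting function of the space variable as a DNN. Grohs, Jentzen, and Salimova \cite{GJS} proposed to turn this strategy into a general principle and gave an abstract formulation for a class of discrete schemes.

This raises the converse question. If DNNs only inherited the tractability of Monte Carlo algorithms, their approximation theory for PDEs would end where these algorithms fail. For semilinear equations the known results stop at just this point. The parabolic results fix the time horizon $T$, and their constants grow at least exponentially with $T$. The Monte Carlo method for semilinear elliptic equations in \cite{BGJ} needs a damping term which dominates the Lipschitz constant of the nonlinearity. Are such restrictions necessary for algorithms, and are they necessary for DNNs?

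For the equations studied here, we show that they cannot be dropped for algorithms and that they can be dropped for DNNs. Our main result is Theorem~\ref{thm:main}. Roughly speaking, it says that after a short waiting time a solution is approximable by DNNs whatever its past was, even if it still depends on that past in a very sensitive way. Theorem~\ref{thm:intro} below collects its principal consequences.

We first fix the terminology. We write $|\cdot|$ for the Euclidean norm. As in \cite{GJS}, a DNN with layer dimensions $(l_0,\dots,l_n)$ consists of $n$ affine maps $\R^{l_{k-1}}\to\R^{l_k}$ and has $\sum_{k=1}^nl_k(l_{k-1}+1)$ parameters. Its realization is the composition of these maps, with the rectifier $v\mapsto\max\{v,0\}$ applied componentwise between them. A function has \emph{size at most $S$} if it is the realization of a DNN with at most $S$ parameters. A function $g\colon\R^m\to\R^n$ is \emph{$(K,\kappa)$-approximable} if for every $A\ge1$ there is a function $\tilde g$ of size at most $KA^\kappa$ with
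\[
\sup\nolimits_{|x|\le A}|g(x)-\tilde g(x)|\le 1/A .
\]

For a Lipschitz continuous $\mu\colon\R^d\to\R^d$ and a standard Brownian motion $W$ let
\begin{equation}\label{eq:sde}
X^x_s=x+\int_0^s\mu(X^x_r)\,dr+\sqrt2\,W_s,\qquad P_sg(x)=\E[g(X_s^x)] .
\end{equation}
A \emph{solution} on $[0,T]$ of
\begin{equation}\label{eq:pde}
\partial_tu=\Delta u+\mu(x)\cdot\nabla u+f(t,x,u)
\end{equation}
is an at most polynomially growing Borel function $u\colon[0,T]\times\R^d\to\R$ which is continuous for $t>0$ and satisfies
\begin{equation}\label{eq:mild}
u(t,\cdot)=P_{t-s}u(s,\cdot)+\int_s^tP_{t-r}\big[f(r,\cdot,u(r,\cdot))\big]\,dr\qquad(0\le s\le t\le T).
\end{equation}
By It\^o's formula this includes the classical solutions of polynomial growth of the equations below.

\begin{theorem}\label{thm:intro}
For every $\kappa\ge1$ there is $c\in(0,\infty)$ with the following property. Let $d\in\N$, $T\in(0,\infty)$, and $\varepsilon\in(0,1]$. Let $\mu\colon\R^d\to\R^d$ and $f\colon\R^d\times\R\to\R$ be $(\kappa d^\kappa,\kappa)$-approximable, let $u$ be a solution of $\partial_tu=\Delta u+\mu\cdot\nabla u+f(x,u)$ on $[0,T]$, and assume for all $x,y\in\R^d$, $v,v'\in\R$, $t\in[0,T]$ that
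\begin{gather}
|\mu(0)|\le\kappa d^\kappa,\quad|\mu(x)-\mu(y)|\le\kappa|x-y|,\quad|f(x,v)-f(x,v')|\le\kappa|v-v'|,\notag\\
|u(t,x)|+|f(x,0)|\le\kappa d^\kappa(1+|x|)^\kappa.\label{eq:apriori}
\end{gather}
Assume that one of the following holds:
\begin{enumerate}[\upshape(A)]
\item $\langle\mu(x)-\mu(y),x-y\rangle\le-\kappa^{-1}|x-y|^2$ for all $x,y$, and $\mathcal D=[0,1]^d$;
\item $\mu=0$, the functions $f$ and $u$ are $2$-periodic in each $x_i$, and $\mathcal D=[0,1]^d$;
\item $\mu=0$ and $\mathcal D=\{x\in\R^d\colon|x|\le1\}$.
\end{enumerate}
If $T<c\ln(2d/\varepsilon)$, assume also that $u(0,\cdot)$ is $(\kappa d^\kappa,\kappa)$-approximable. Then there is a function $\Psi\colon\R^d\to\R$ of size at most $cd^c\varepsilon^{-c}$ with
\[
\sup\nolimits_{x\in\mathcal D}|u(T,x)-\Psi(x)|\le\varepsilon .
\]
In particular, the conclusion holds for every time-independent solution which satisfies the remaining hypotheses, with no approximability assumption on $u$.
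\end{theorem}

We comment on the hypotheses. Setting (A) concerns the Kolmogorov operators of \cite[Theorem~1.1]{GJS} with a strongly dissipative drift, which may be nonlinear and need not be a gradient. Setting (B) includes Neumann problems on the cube, by even reflection. In all settings the Lipschitz constant of $f$ may exceed the rate of dissipation by any fixed factor. The equation may thus have many stationary solutions, and the unstable ones are approximated as well. The bound \eqref{eq:apriori} often follows for all times from the maximum principle, for instance for the Allen--Cahn and Fisher--KPP equations with initial values in $[-1,1]$ and $[0,1]$, respectively. No Lipschitz or growth condition is imposed on the DNNs which approximate the data.

The next result shows that no Monte Carlo algorithm covers these classes of problems. A randomized algorithm may evaluate the data at adaptively chosen points and perform arbitrary computations. Its cost is the largest number of evaluations which it makes.

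\begin{theorem}\label{thm:lower}
There is $\kappa\ge1$ such that for every $d\in\N$ and each of the settings {\upshape(A)}, {\upshape(B)}, {\upshape(C)} there are coefficients $\mu,f$, a time $T\le\kappa d^{3/2}$, and a finite family of $(\kappa d^\kappa,\kappa)$-approximable initial values with the following properties. The corresponding solutions satisfy the hypotheses of Theorem~\ref{thm:intro}. Every randomized algorithm which, for each member of the family, computes $u(T,0)$ to accuracy $1/5$ with probability at least $2/3$ has cost at least $2^d/3$.

The same bound holds in setting {\upshape(A)} for the computation of $u(0)$ from evaluations of $f$, for a finite family of stationary equations each of which has a unique bounded solution.
\end{theorem}

The proof of Theorem~\ref{thm:lower} is elementary, and the substance of the separation lies in Theorem~\ref{thm:intro}. In settings (A) and (B) the hard problems amplify a perturbation of exponentially small mass. In setting (C) they describe nucleation in a bistable medium, and the gap between the solution values survives uniform perturbations of the data of a fixed size. We also prove that the waiting time in Theorem~\ref{thm:main} is sharp to leading order. For $\mu(x)=-x$, $f=0$, and arbitrary bounded initial values, the number of parameters needed on $[0,1]^d$ drops from superpolynomial to polynomial at time $(\frac12+o(1))\ln d$ (Proposition~\ref{prop:cutoff}).

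The idea behind Theorem~\ref{thm:main} is as follows. We represent $u(T,x)$ by a multilevel Picard recursion which looks back over a time window of length $\tau$ only. This recursion uses values of the unknown function $u(T-\tau,\cdot)$, so it is not an algorithm. However, we steer the paths started from $x$ so that they meet reference paths started from $0$ by the end of the window, and we compensate by Girsanov weights. Then $u(T-\tau,\cdot)$ is read only at points which do not depend on $x$, and its values there can be stored as weights of the network. For a strongly dissipative drift we can take $\tau=O(\ln(2d))$, and the recursion has polynomial size.

Several ingredients are taken from the literature. Multilevel Picard approximations are due to \cite{EHJK,HJKNW}, and exponentially distributed sampling times were used for them in \cite{BGJ}. The steering is a discrete version of the coupling by change of measure of Arnaudon, Thalmaier, and Wang \cite{ATW}. Reusing one set of sample points for all states by reweighting is familiar from Rust's randomized dynamic programming \cite{Rust}. In setting (B) we use determining modes \cite{FP} in the feedback form of \cite{AOT}. The lower bounds rest on the classical hair-trigger and threshold effects \cite{AW}.

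The approximation results closest to Theorem~\ref{thm:intro} are those of \cite{HJKN,CHW,MS}. They concern a fixed time horizon, approximable initial values, and mean square errors. On the other hand, \cite{CHW} allows nonconstant diffusion coefficients and general Lipschitz drifts, which we do not treat. Nonlinear elliptic equations with a convex energy are studied in \cite{MLLR}, with bounds in which the exponent of $d$ grows with $\ln(1/\varepsilon)$. Gaps between the existence and the computability of DNNs are known for learning from point samples \cite{GV} and for inverse problems \cite{CAH}. We are not aware of an earlier class of PDEs for which DNNs were shown to overcome the curse of dimensionality while all randomized algorithms suffer from it, even at a single point.

Section~\ref{sec:calculus} provides the facts on networks which we need. Section~\ref{sec:abstract} contains an abstract DNN approximation result for stochastic fixed point equations. In Section~\ref{sec:pde} we construct the coupling and prove Theorems~\ref{thm:main} and~\ref{thm:intro}. Section~\ref{sec:lower} contains the lower bounds. We make no attempt to optimize exponents.

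\section{Artificial neural network (ANN) calculus}\label{sec:calculus}

Lemmas~\ref{lem:compose} and~\ref{lem:elementary} in this section are standard. Lemma~\ref{lem:uniform} turns a pointwise error bound for a random network into a uniform error bound for a deterministic one. In Sections~\ref{sec:calculus} and~\ref{sec:abstract} the letter $c$ denotes absolute constants. We write $\|\cdot\|_q$ for the $L^q$-norm of a random variable.

\subsection{ANN representation results}

\begin{lemma}\label{lem:compose}
Let $J,S,m,n\in\N$ with $m,n\le S$, and let $g_1,\dots,g_J$ have size at most $S$. For $x\in\R^m$ let $y_j$ be obtained by applying $g_j$ to an affine function of $(x,y_1,\dots,y_{j-1})$, and let $g(x)\in\R^n$ be an affine function of $(x,y_1,\dots,y_J)$. Then $g$ has size at most $c(JS)^3$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:compose}]
The networks have at most $JS$ hidden neurons in total. Order them so that each is the rectifier of an affine function of $x$ and of earlier neurons. Let the $k$-th hidden layer of a new network hold the positive and negative parts of $x$ and the first $k$ neurons. Nonnegative values pass through the rectifier unchanged, so this is possible with width at most $3JS$ and at most $JS$ hidden layers.
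\end{proof}

\begin{lemma}\label{lem:elementary}
Let $B\ge1$. Each of the following functions can be approximated uniformly within $1/B$ by a function of size at most $cB^c$:
\begin{enumerate}[\upshape(i)]
\item any $B$-Lipschitz function on $[-B,B]$;
\item the product on $[-B,B]^2$;
\item $v\mapsto\min\{e^v,B\}$ on $\R$, with an approximation taking values in $[0,B]$.
\end{enumerate}
The maximum, the minimum, and (for odd $m$) the median of $m$ numbers have size at most $cm^c$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:elementary}]
For (i) and (iii), interpolate linearly on a grid of mesh at most $B^{-2}$ in $[-B,B]$ and extend by constants. For (ii), apply (i), with a larger $B$, to the squares in $4vv'=(v+v')^2-(v-v')^2$. The last assertion follows from $\max\{v,v'\}=v+\max\{v'-v,0\}$, sorting with $m^2$ comparisons, and Lemma~\ref{lem:compose}.
\end{proof}

\subsection{Medians of random ANNs}

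\begin{lemma}\label{lem:uniform}
Let $\mathcal D\subseteq\R^d$ be countable, $g\colon\mathcal D\to\R$, and $\delta>0$. Let $U$ be a random field on $\R^d$ all of whose realizations have size at most $S$, and assume that $\|U(x)-g(x)\|_2\le\delta$ for all $x\in\mathcal D$. Then there is a function $\Psi$ of size at most $cS^c$ with $|\Psi-g|\le4\delta$ on $\mathcal D$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:uniform}]
Note that $d\le S$. The events $\{U(x)>g(x)+4\delta\}$ and $\{U(x)<g(x)-4\delta\}$, $x\in\mathcal D$, have probability at most $1/16$. We count their traces on $m$ realizations of $U$.

A network with at most $S$ parameters has at most $2^S$ activation patterns. If a pattern is frozen, all preactivations and the output become affine functions of $x$. The actual pattern at $x$ can be read off, layer by layer, from the signs of these functions. Hence whether the output exceeds $a$ is determined by which of at most $(S+1)2^S\le4^S$ affine functions of $(x,a)$ are positive. The same applies to the output being less than $a$. Since $n$ affine functions on $\R^{d+1}$ have at most $(n+1)^{d+1}$ positivity patterns, the number of traces is at most $\Pi=2(m4^S+1)^{d+1}$.

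By the Vapnik--Chervonenkis inequality \cite[Chapter~3]{DL}, the expected supremum of the deviations between the empirical frequencies of these events in $m$ independent copies and their probabilities is at most $(8\ln(2\Pi)/m)^{1/2}$. This is less than $1/4$ for some odd $m\le cS^2$. Thus there are $m$ realizations for which all frequencies are less than $1/2$. Their median has the required properties by Lemmas~\ref{lem:compose} and~\ref{lem:elementary}.
\end{proof}

\section{Deep artificial neural network (DNN) approximations}\label{sec:abstract}

In this section we study a stochastic fixed point equation whose state has two components. The first component evolves autonomously, and all objects may depend on it in an arbitrary measurable way. Theorem~\ref{thm:abstract} shows that only the dependence on the second component has to be expressed by DNNs. Its proof uses the error estimate in Lemma~\ref{lem:mlp}.

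\begin{setting}\label{set:abstract}
Let $d\in\N$ and $0<\delta\le B$. Let $\mathbb X,\mathbb Y$ be measurable spaces and let $\xi$ be an $\mathbb X$-valued random variable. Let $\mathcal S\subseteq\mathbb Y\times\R^d$ and the functions $w\colon\mathcal S\to\R$,
\[
\gamma\colon\mathbb X\times\mathbb Y\to\mathbb Y,\qquad
\Gamma\colon\mathbb X\times\mathbb Y\times\R^d\to\R^d,\qquad
H\colon\mathbb X\times\mathbb Y\times\R^d\times\R\to\R
\]
be measurable. For $\st=(\ry,z)$ write $\st^+(\xi)=(\gamma(\xi,\ry),\Gamma(\xi,\ry,z))$. Assume for every $\st\in\mathcal S$ that $\st^+(\xi)\in\mathcal S$ and that there are measurable functions $Y,\Lambda,\Theta$ of $\xi$, with $\Lambda,\Theta\ge0$, which satisfy
\begin{equation}\label{eq:moments}
\E[Y]=w(\st),\qquad\|Y\|_2\le B,\qquad\|\Lambda\|_2\le\tfrac1{16},\qquad\|\Theta\|_2\le\delta,
\end{equation}
and, almost surely,
\begin{equation}\label{eq:onestep}
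|H(\xi,\st,v)-Y|\le\Lambda\,|v-w(\st^+(\xi))|+\Theta\qquad\text{for all }v\in\R .
\end{equation}
\end{setting}

\subsection{Error bounds for multilevel Picard approximations}

Define random fields on $\mathbb Y\times\R^d$ by $U_0=0$ and
\begin{equation}\label{eq:mlp}
\begin{split}
U_n(\st)=\sum_{l=0}^{n-1}\frac1{16^{n-l}}\sum_{i=1}^{16^{n-l}}\Big[&H\big(\xi_{l,i},\st,U_l^{l,i}(\st^+(\xi_{l,i}))\big)\\
&-\one_{\{l\ge1\}}H\big(\xi_{l,i},\st,U_{l-1}^{l,i}(\st^+(\xi_{l,i}))\big)\Big],
\end{split}
\end{equation}
where the $\xi_{l,i}$, $U_l^{l,i}$, $U_{l-1}^{l,i}$ are independent copies of $\xi$, $U_l$, $U_{l-1}$.

\begin{lemma}\label{lem:mlp}
In Setting~\ref{set:abstract} we have $\|U_n(\st)-w(\st)\|_2\le2^{-n}B+4\delta$ for all $n\ge0$ and $\st\in\mathcal S$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:mlp}]
The case $n=0$ holds because $|w|\le B$. Let $n\ge1$, assume the claim for all $l<n$, and fix $\st\in\mathcal S$. Let $H_l=H(\xi,\st,U_l(\st^+(\xi)))$ with $U_l$ independent of $\xi$. Conditioning on $\xi$ in \eqref{eq:onestep} gives
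\[
\|H_l-Y\|_2\le b_l:=\tfrac1{16}2^{-l}B+\tfrac54\delta\qquad(l<n).
\]
The expectations in \eqref{eq:mlp} telescope to $\E[H_{n-1}]$, so the bias of $U_n(\st)$ is at most $b_{n-1}$. Adding the standard deviations of the $n$ averages, we obtain
\begin{align*}
\|U_n(\st)-w(\st)\|_2&\le b_{n-1}+4^{-n}(B+b_0)+\sum_{l=1}^{n-1}4^{-(n-l)}(b_l+b_{l-1})\\
&\le2^{-n}B\big(\tfrac2{16}+\tfrac{17}{32}+\tfrac3{16}\big)+\tfrac54\delta\big(1+\tfrac14+\tfrac23\big)\le2^{-n}B+4\delta.\qedhere
\end{align*}
\end{proof}

\subsection{A DNN approximation result for fixed point equations}

\begin{theorem}\label{thm:abstract}
Assume Setting~\ref{set:abstract}, and assume that for every fixed value of $(\xi,\ry)$ the functions $z\mapsto\Gamma(\xi,\ry,z)$ and $(z,v)\mapsto H(\xi,\ry,z,v)$ have size at most $S$. Let $\ry\in\mathbb Y$ and let $\mathcal D\subseteq\R^d$ be countable with $\{\ry\}\times\mathcal D\subseteq\mathcal S$. Then there is a function $\Psi$ of size at most $c(SB/\delta)^c$ with $|\Psi(z)-w(\ry,z)|\le20\delta$ for all $z\in\mathcal D$.
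\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:abstract}]
Let $J_n$ be the number of evaluations of $\Gamma$ and $H$ in the fully expanded recursion for $U_n$. With $J_{-1}=J_0=0$ we have $J_n\le\sum_{l<n}16^{n-l}(3+J_l+J_{l-1})$. Induction gives $J_n\le3\sum_{l<n}16^{n-l}64^l\le64^n$.

Choose $n\ge1$ with $B/\delta\le2^n\le2B/\delta$ and freeze all random inputs. Since $\gamma$ does not depend on $z$, the first components of all states visited in the computation of $U_n(\ry,z)$ are the same for every $z$. Each evaluation of $\Gamma$ or $H$ therefore applies a fixed function of size at most $S$. By Lemma~\ref{lem:compose}, every realization of $z\mapsto U_n(\ry,z)$ has size at most $c(64^nS)^3$. By Lemma~\ref{lem:mlp}, its root mean square error is at most $5\delta$ at each point of $\mathcal D$. Now apply Lemma~\ref{lem:uniform}.
\end{proof}

\section{Semilinear Kolmogorov partial differential equations (PDEs)}\label{sec:pde}

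In this section we prove the main result, Theorem~\ref{thm:main}, by verifying the hypotheses of Theorem~\ref{thm:abstract}. The autonomous component consists of the time and the position of a reference path. The second component is the displacement from that path, and Proposition~\ref{prop:coupling} shows how a DNN can drive it to zero. Lemma~\ref{lem:modes} supplies the additional argument needed for periodic equations.

\subsection{A coupling which can be realized by DNNs}

\begin{setting}\label{set:drift}
Let $d\in\N$, $\kappa,K,R\ge1$, and $\rho\ge0$. Let $\mu\colon\R^d\to\R^d$ be $(K,\kappa)$-approximable and satisfy $|\mu(0)|\le K$ and
\[
|\mu(x)-\mu(y)|\le\kappa|x-y|,\qquad\langle\mu(x)-\mu(y),x-y\rangle\le-\rho|x-y|^2\qquad(x,y\in\R^d).
\]
Let $\tau=\rho^{-1}\ln(1+\rho R)$ if $\rho>0$ and $\tau=R$ if $\rho=0$. Put $b=R+\sqrt d+|\mu(0)|$ and $V(y)=(b^2+|y|^2)^{1/2}$.
\end{setting}

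From now on $C$ denotes constants which depend only on $\kappa$. We shall use that
\begin{equation}\label{eq:V}
V\ge1\qquad\text{and}\qquad1+|y+z|\le2V(y)\quad\text{whenever }|z|\le R .
\end{equation}

\begin{lemma}\label{lem:moments}
In Setting~\ref{set:drift} we have $\|\sup_{s\le t}V(X^y_s)\|_q\le C_q(1+t)V(y)$ for all $q\ge1$, $t\ge0$, $y\in\R^d$, where $C_q$ depends only on $q$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:moments}]
We have $|\nabla V|\le1$, $\Delta V\le d/b\le\sqrt d$, and $\mu\cdot\nabla V\le|\mu(0)|$. It\^o's formula gives $V(X_s^y)\le V(y)+bs+M_s$ with a martingale satisfying $\langle M\rangle_s\le2s$. Since $1\le b\le V(y)$, the Burkholder--Davis--Gundy inequality proves the claim.
\end{proof}

Let $T\in(0,\tau]$ and let $r\colon[0,T]\to\R$ solve
\begin{equation}\label{eq:radius}
r'=\rho r+1,\qquad r(T)=R .
\end{equation}
Then $r$ is increasing and nonnegative, and $r(0)=0$ if $T=\tau$. The number $r(t)$ is the displacement which we allow when time $t$ remains. Let $\beta\ge300$ and let $\mathcal E$ be exponentially distributed with rate $\beta$ and independent of $W$. For $(t,y)\in(0,T]\times\R^d$ put
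\begin{equation}\label{eq:sigma}
\sigma=\min\{\mathcal E,t\},\qquad\Xi=\sup\nolimits_{s\le\sigma}V(X_s^y)/V(y)\ge1 .
\end{equation}
By Lemma~\ref{lem:moments}, $\|\Xi\|_q$ is bounded by a constant which depends only on $q$.

\begin{prop}\label{prop:coupling}
Assume Setting~\ref{set:drift}, use the notation \eqref{eq:radius}--\eqref{eq:sigma}, and let $A\ge4\kappa$. For every $(t,y)\in(0,T]\times\R^d$ there are an event $\mathcal G$ and random functions $\Gamma\colon\R^d\to\R^d$ and $\hat D\colon\R^d\to[0,A]$ of size at most $C(dKRA(1+T))^C$, all depending measurably on $(\mathcal E,W,t,y)$, with the following property. For every $z$ with $|z|\le r(t)$ there are random variables $\hat X\in\R^d$ and $D\ge0$, which are functions of $(\mathcal E,W)$, such that
\begin{enumerate}[\upshape(i)]
\item $\E[D\,g(\hat X)\mid\mathcal E]=P_\sigma g(y+z)$ for all Borel functions $g$ of polynomial growth;
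\item $\|D\|_8\le2$, $|\hat X-X^y_\sigma|\le R$, and $|\Gamma(z)|\le r(t-\sigma)$;
\item on $\mathcal G$ we have $\hat X=X_\sigma^y+\Gamma(z)$ and $\sup_{s\le\sigma}V(X_s^y)\le A$;
\item $\P(\mathcal G^c)^{1/4}\le CV(y)/A$ and $\|(\hat D(z)-D)\one_{\mathcal G}\|_4\le C/A$.
\end{enumerate}
\end{prop}

\begin{proof}[Proof of Proposition~\ref{prop:coupling}]
We include $\mathcal E$ in the initial sigma-algebra and write $X=X^y$ and $\eta=1/A$. Let $N=\lceil4\kappa d^2(1+T)^2RA^8\rceil$, $h=\sigma/N$, $s_k=kh$, and $r_k=r(t-s_k)$. Then
\begin{equation}\label{eq:h}
h(\kappa R+3)\le\eta,\qquad4\kappa Ah\le\eta,\qquad4\kappa\eta\le1 .
\end{equation}
Let $\zeta$ be the first time $s\in[0,\sigma]$ at which $V(X_s)\ge A$, or at which $|X_s-X_{s_k}|\ge\eta$ for some $k<N$ with $s\in[s_k,s_{k+1}]$. Put $\zeta=\infty$ if there is no such time, and let $\mathcal G=\{\zeta=\infty\}$. This event does not depend on $z$.

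\emph{Step 1: the probability of $\mathcal G^c$.}
By Markov's inequality, $V(X_s)$ reaches $A$ by time $\sigma$ with probability at most $C(V(y)/A)^4$. If it does not, then $|\mu(X_s)|\le2\kappa A$ for $s\le\sigma$. By \eqref{eq:h}, the event $\mathcal G^c$ then requires $\sqrt2\,|W_s-W_{s_k}|\ge\eta/2$ on one of the $N$ intervals. By Doob's inequality this has probability at most $CNd^2(T/N)^2\eta^{-4}\le CA^{-4}$. This proves the first bound in (iv).

\emph{Step 2: the displacement.}
Let $\tilde\mu$ have size at most $K(2A)^\kappa$ and satisfy $|\tilde\mu-\mu|\le\eta$ on the ball of radius $2A$. Put $z_0=z$ and, as long as $k<N$ and $s_k<\zeta$,
\begin{equation}\label{eq:scheme}
\hat z_k=z_k+h\big[\tilde\mu(X_{s_k}+z_k)-\mu(X_{s_k})\big],\qquad
a_k=\frac{2\hat z_k}{r_{k+1}+2h},\qquad z_{k+1}=\hat z_k-ha_k .
\end{equation}
We claim that $|z_k|\le r_k$ and $|a_k|\le2$ if $|z|\le r(t)$. Suppose that $|z_k|\le r_k$ and $s_k<\zeta$. Then $|X_{s_k}+z_k|\le2A$ by \eqref{eq:V}, and hence
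\[
|\hat z_k|\le(1-2\rho h+\kappa^2h^2)^{1/2}r_k+h\eta\le(1-\rho h)r_k+h\big(\tfrac12\kappa^2hR+\eta\big)\le(1-\rho h)r_k+h .
\]
By \eqref{eq:radius} we have $r_{k+1}\ge r_k-h(\rho r_k+1)$. Therefore $|\hat z_k|\le r_{k+1}+2h$ and $|a_k|\le2$. Since $z_{k+1}=r_{k+1}\hat z_k/(r_{k+1}+2h)$, we obtain $|z_{k+1}|\le r_{k+1}$, which proves the claim.

\emph{Step 3: the change of measure.}
Let $z(s)$ be the linear interpolation of the $z_k$. It is adapted, because $z_{k+1}$ is known at time $s_k$. Moreover, $|z(s)|\le R$ and $|\dot z(s)|\le\kappa R+3$. Put $\hat X_s=X_s+z(s)$ for $s\le\min\{\zeta,\sigma\}$, and let $\hat X$ solve the equation in \eqref{eq:sde}, with the same $W$, after time $\zeta$. Since $\rho\ge0$, the distance $|\hat X_s-X_s|$ does not increase after $\zeta$, so it never exceeds $R$. We have
\[
d\hat X_s=\big(\mu(\hat X_s)-\theta_s\big)\,ds+\sqrt2\,dW_s,\qquad
\theta_s=\big[\mu(X_s+z(s))-\mu(X_s)-\dot z(s)\big]\one_{\{s<\zeta\}} .
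\]
For $s\in[s_k,s_{k+1})$ put $\tilde\theta_s=a_k$ if $s<\zeta$ and $\tilde\theta_s=0$ otherwise. If $s<\zeta$, then
\[
\theta_s-\tilde\theta_s=\big[\mu(X_s+z(s))-\tilde\mu(X_{s_k}+z_k)\big]-\big[\mu(X_s)-\mu(X_{s_k})\big].
\]
The definition of $\zeta$ and \eqref{eq:h} give $|\theta_s-\tilde\theta_s|\le4\kappa\eta\le1$, and so $|\theta_s|\le3$. Define
\[
D=\exp\Big(\frac1{\sqrt2}\int_0^\sigma\theta_s\cdot dW_s-\frac14\int_0^\sigma|\theta_s|^2\,ds\Big),\qquad\hat X=\hat X_\sigma,
\]
and define $\tilde D$ like $D$, with $\tilde\theta$ in place of $\theta$. Girsanov's theorem and uniqueness for \eqref{eq:sde} prove (i). The bounds on $\theta$ and $\tilde\theta$ show that $\E[D^8]$ and $\E[\tilde D^8]$ are at most $\E[e^{126\mathcal E}]\le2$. The Burkholder--Davis--Gundy inequality gives $\|\ln D-\ln\tilde D\|_8\le C\eta$. Since $|D-\tilde D|\le(D+\tilde D)|\ln D-\ln\tilde D|$, we conclude that
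\begin{equation}\label{eq:weights}
\|D-\tilde D\|_4\le C\eta .
\end{equation}

\emph{Step 4: the networks.}
On $\mathcal G^c$ put $\Gamma=0$ and $\hat D=0$. On $\mathcal G$ put $\Gamma(z)=z_N$, where \eqref{eq:scheme} is now used for all $z\in\R^d$. This gives (ii) and (iii). For fixed $(\mathcal E,W,t,y)$, the recursion \eqref{eq:scheme} consists of $N$ evaluations of $\tilde\mu$ and of affine maps. On $\mathcal G$,
\[
\ln\tilde D=\sum_{k<N}\Big[\tfrac1{\sqrt2}\,a_k\cdot(W_{s_{k+1}}-W_{s_k})-\tfrac h4|a_k|^2\Big].
\]
We approximate the squares of the coordinates of the $a_k$ so that this sum is obtained within $A^{-2}$, and then apply Lemma~\ref{lem:elementary}(iii) with $B=A$. This defines $\hat D$ with $|\hat D(z)-\min\{\tilde D,A\}|\le2/A$ on $\mathcal G$ for $|z|\le r(t)$. Lemma~\ref{lem:compose} gives the size bounds. Finally, $0\le\tilde D-\min\{\tilde D,A\}\le\tilde D^2/A$ and \eqref{eq:weights} prove the second bound in (iv).
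\end{proof}

\subsection{DNN approximations uniformly in time}

\begin{theorem}\label{thm:main}
For every $\kappa\ge1$ there is $c\in(0,\infty)$ with the following property. Assume Setting~\ref{set:drift}, and let $L\ge0$, $T\in(0,\infty)$, $\varepsilon\in(0,1]$. Let $f\colon[0,T]\times\R^d\times\R\to\R$ be Borel measurable and $L$-Lipschitz in its last argument, and let $f(t,\cdot,\cdot)$ be $(K,\kappa)$-approximable for every $t$. Let $u$ be a solution of \eqref{eq:pde} on $[0,T]$ with
\[
|u(t,x)|+|f(t,x,0)|\le K(1+|x|)^\kappa\qquad(t\in[0,T],\ x\in\R^d).
\]
If $T<\tau$, assume also that $u(0,\cdot)$ is $(K,\kappa)$-approximable. Then there is a function $\Psi$ with $\sup_{|x|\le R}|u(T,x)-\Psi(x)|\le\varepsilon$ whose size is at most
\begin{equation}\label{eq:size}
c\,(dKR/\varepsilon)^c\exp\big(c(1+L)\min\{T,\tau\}\big).
\end{equation}
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
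If $T>\tau$, we restrict $u$ to $[T-\tau,T]$ and shift the time variable. We may therefore assume that $T\le\tau$. We use Proposition~\ref{prop:coupling} with parameters $\beta\ge300(1+L)$ and $A\ge4\kappa$ to be chosen. The constants $C$ do not depend on them.

\emph{Step 1: the fixed point equation.}
Let $\xi=(\mathcal E,W)$, $\mathbb Y=(0,T]\times\R^d$, and $\mathcal S=\{(t,y,z)\in\mathbb Y\times\R^d\colon|z|\le r(t)\}$. Put
\[
\omega(t,y)=Ke^{\beta t}(2V(y))^{\kappa+1},\qquad w(t,y,z)=\frac{u(t,y+z)}{\omega(t,y)} .
\]
By \eqref{eq:V} we have $|w|\le1$ on $\mathcal S$. Let $\gamma(\xi,t,y)=(t-\sigma,X^y_\sigma)$ if $\mathcal E<t$ and $\gamma(\xi,t,y)=(T,0)$ otherwise, and take $\Gamma$ from Proposition~\ref{prop:coupling}. Item (ii) shows that $\st^+=\st^+(\xi)$ lies in $\mathcal S$ for every $\st\in\mathcal S$.

Fix $\st=(t,y,z)\in\mathcal S$ and define
\[
G(x)=\frac1{\omega(t,y)}\begin{cases}e^{\beta t}u(0,x)&\text{if }\mathcal E\ge t,\\
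\beta^{-1}e^{\beta\sigma}f\big(t-\sigma,x,u(t-\sigma,x)\big)&\text{if }\mathcal E<t,\end{cases}
\qquad Y=D\,G(\hat X).
\]
Item (i) and \eqref{eq:mild} give $\E[Y]=w(\st)$. Item (ii), \eqref{eq:V}, and $\beta\ge1+L$ give
\begin{equation}\label{eq:G}
|G(\hat X)|\le\Xi^\kappa/V(y).
\end{equation}
H\"older's inequality and item (iv) hence show that
\begin{equation}\label{eq:Y}
\|Y\|_2\le C,\qquad\|Y\one_{\mathcal G^c}\|_2\le\|D\|_8\,\|\Xi^\kappa\|_8\,\P(\mathcal G^c)^{1/4}/V(y)\le C/A .
\end{equation}

\emph{Step 2: the network $H$.}
Let $A'=2A+Ke^{\beta T}(2A)^{\kappa+1}$. For each $s\in[0,T]$ choose $\tilde f_s$ of size at most $K(A')^\kappa$ which is within $1/A$ of $f(s,\cdot,\cdot)$ on the ball of radius $A'$. Since $1/A'<1/A$, the parameters can be taken rational. Selecting the first admissible network in a fixed enumeration makes the choice measurable in $s$. If $T<\tau$, choose an approximation $\tilde\varphi$ of $u(0,\cdot)$ in the same way. Write $\bar v=\max\{-1,\min\{1,v\}\}$. On $\mathcal G$ define
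\[
\hat G(z,v)=\frac1{\omega(t,y)}\begin{cases}
e^{\beta t}u(0,X_\sigma^y)&\text{if }\mathcal E\ge t,\ T=\tau,\\
e^{\beta t}\tilde\varphi\big(X_\sigma^y+\Gamma(z)\big)&\text{if }\mathcal E\ge t,\ T<\tau,\\
\beta^{-1}e^{\beta\sigma}\tilde f_{t-\sigma}\big(X^y_\sigma+\Gamma(z),\,\omega(t-\sigma,X_\sigma^y)\,\bar v\big)&\text{if }\mathcal E<t .
\end{cases}
\]
The first case is the decisive one. There $|\Gamma(z)|\le r(0)=0$, so $\hat G(z,v)=G(\hat X)$ exactly. At the same time $\hat G$ is a constant function of $(z,v)$, whatever $u(0,\cdot)$ may be.

We have $e^{\beta\sigma}\omega(t-\sigma,X_\sigma^y)/\omega(t,y)\le\Xi^{\kappa+1}$. Together with item (iii), this shows in all three cases that on $\mathcal G$
\begin{equation}\label{eq:Ghat}
|\hat G(z,v)-G(\hat X)|\le\frac L\beta\,\Xi^{\kappa+1}|\bar v-w(\st^+)|+\frac1A .
\end{equation}
In particular, \eqref{eq:G} gives $|\hat G(z,v)|\le4\Xi^{\kappa+1}\le4A^{\kappa+1}$ on $\mathcal G$.

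On $\mathcal G$ let $H(\xi,\st,v)$ be the approximate product of $\hat D(z)$ and $\hat G(z,v)$ from Lemma~\ref{lem:elementary}(ii), with range $4A^{\kappa+1}$. On $\mathcal G^c$ put $H=0$. These formulas define $H$ for all $z\in\R^d$. For fixed $(\xi,t,y)$, the functions $\Gamma$ and $H$ have size at most $S=C(dKRAe^{\beta T})^C$.

\emph{Step 3: conclusion.}
Since $|\bar v-w(\st^+)|\le|v-w(\st^+)|$, the estimate \eqref{eq:Ghat} proves \eqref{eq:onestep} with
\[
\Lambda=\frac L\beta\,D\,\Xi^{\kappa+1},\qquad
\Theta=|Y|\one_{\mathcal G^c}+4\,\Xi^{\kappa+1}|\hat D(z)-D|\one_{\mathcal G}+\frac{1+D}A .
\]
By \eqref{eq:Y} and items (ii) and (iv), there is $C_1\ge4\kappa$, depending only on $\kappa$, such that $\|Y\|_2\le C_1$, $\|\Lambda\|_2\le C_1L/\beta$, and $\|\Theta\|_2\le C_1/A$. Choose
\[
\beta=300C_1(1+L),\qquad A=20C_1\,\omega(T,0)/\varepsilon .
\]
Then \eqref{eq:moments} holds with $B=C_1$ and $\delta=C_1/A$. Apply Theorem~\ref{thm:abstract} with $\ry=(T,0)$ and a countable dense subset of the ball of radius $R$, and multiply the resulting network by $\omega(T,0)$. The error is at most $20\delta\,\omega(T,0)=\varepsilon$ on this subset, and by continuity on the whole ball. Since $\omega(T,0)=Ke^{\beta T}(2b)^{\kappa+1}$, the size is bounded by \eqref{eq:size}.
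\end{proof}

\subsection{Periodic equations and proof of Theorem~\ref{thm:intro}}

For $\mu=0$ and $R=\sqrt d$ the window length $\tau=\sqrt d$ is too large. In the periodic case we shorten the window by replacing the past of the solution with a forcing term that has few Fourier modes.

\begin{lemma}\label{lem:modes}
Let $K\ge1$, $L\ge0$, $\varepsilon\in(0,1]$, $t_1=\ln(2eK(2d)^L/\varepsilon)$, and $T_*=t_1+\ln(2d)$. Let $f\colon\R^d\times\R\to\R$ be continuous and $L$-Lipschitz in its last argument, and let $u$ be a solution of $\partial_tu=\Delta u+f(x,u)$ on $[0,T_*]$. Assume that $f$ and $u$ are $2$-periodic in each $x_i$ and that $|u|\le K$. Then there is a real-valued function
\[
g(t,x)=\sum_{n\in\Z^d,\ |n|^2\le\lceil L\rceil}g_n(t)\,e^{i\pi n\cdot x},\qquad|g_n(t)|\le(L+1)K,
\]
with Borel coefficients such that the solution of $\partial_tv=\Delta v+f(x,v)+g$, $v(0,\cdot)=0$, satisfies $\sup_x|u(T_*,x)-v(T_*,x)|\le\varepsilon/2$.
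\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:modes}]
Let $\|\cdot\|$ be the $L^2$-norm for the uniform probability measure on the torus, and let $\Pi$ be the orthogonal projection onto the indicated modes. Since $\Pi$ is bounded on $L^\infty$, Picard iteration gives a bounded periodic solution of
\[
\partial_tv=\Delta v+f(x,v)+g,\qquad g=(L+1)\one_{\{t\le t_1\}}\Pi(u-v),\qquad v(0,\cdot)=0 .
\]
Put $p=u-v$. We have $\|\nabla p\|^2\ge(L+1)\|p-\Pi p\|^2$. The energy identity thus gives, for almost every $t\le t_1$,
\[
\tfrac12\tfrac d{dt}\|p\|^2\le-\|\nabla p\|^2-(L+1)\|\Pi p\|^2+L\|p\|^2\le-\|p\|^2 .
\]
Hence $\|p(t)\|\le Ke^{-t}$ for $t\le t_1$, which bounds the coefficients $g_n$. After time $t_1$ both functions solve the same equation, and iterating \eqref{eq:mild} gives $|p(t_1+s)|\le e^{Ls}P_s|p(t_1)|$. For $s=\ln(2d)$ the heat kernel of the torus is at most $(\sum_{j\in\Z}e^{-\pi^2j^2s})^d\le(1+1/d)^d\le e$. Therefore $|p(T_*)|\le(2d)^Le\,Ke^{-t_1}=\varepsilon/2$.
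\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:intro}]
In setting (A) apply Theorem~\ref{thm:main} with $K=\kappa d^\kappa$, $L=\kappa$, $\rho=1/\kappa$, and $R=\sqrt d$. Then $\tau\le\kappa\ln(2d)$, so \eqref{eq:size} is at most $C(d/\varepsilon)^C$. In setting (C) take $\rho=0$ and $R=\tau=1$.

In setting (B), periodicity and \eqref{eq:apriori} give $|u|+|f(\cdot,0)|\le K$ for some $K$ with $1\le K\le Cd^C$. With $L=\kappa$, the time $T_*$ in Lemma~\ref{lem:modes} is at most $C\ln(2d/\varepsilon)$. Let $c$ be at least this constant. If $T<T_*$, the initial value is approximable, and Theorem~\ref{thm:main} with $\rho=0$ and $R=\sqrt d$ gives the claim.

If $T\ge T_*$, apply Lemma~\ref{lem:modes} on $[T-T_*,T]$. Each frequency of $g$ is a sum of $\lceil L\rceil$ elements of $\{0,\pm e_1,\dots,\pm e_d\}$, so there are at most $(2d+1)^{\lceil L\rceil}$ of them. Thus $|g|\le Cd^C$. By Lemmas~\ref{lem:compose} and~\ref{lem:elementary}(i), the functions $f+g(t,\cdot)$ are $(Cd^C,C)$-approximable. Gronwall's inequality gives $|v|\le T_*e^{LT_*}(K+\sup|g|)\le C(d/\varepsilon)^C$. Since $v$ has initial value zero, Theorem~\ref{thm:main} approximates $v(T_*,\cdot)$ on $[0,1]^d$ within $\varepsilon/2$ by a function of size at most $C(d/\varepsilon)^C$.

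For a time-independent solution, choose $T\ge c\ln(2d/\varepsilon)$.
\end{proof}

\section{Lower bounds}\label{sec:lower}

In this section we prove Theorem~\ref{thm:lower} by hiding a perturbation in one of $2^d$ orthants. Lemmas~\ref{lem:trigger}--\ref{lem:stationary} show that the solution detects the perturbation. Corollary~\ref{cor:np} treats algorithms which are given the network of the initial value, and Proposition~\ref{prop:cutoff} concerns the waiting time. We use the comparison principle for bounded solutions with a Lipschitz nonlinearity.

As before, $\bar v=\max\{-1,\min\{1,v\}\}$. For $\alpha\in\{-1,1\}^d$ let
\[
\psi_\alpha(x)=\max\big\{0,\min\{1,\alpha_1x_1,\dots,\alpha_dx_d\}\big\}.
\]
These functions have size polynomial in $d$, and the sets on which they do not vanish are pairwise disjoint.

\subsection{Propagation of hidden perturbations}

\begin{lemma}[Allen--Cahn equations]\label{lem:trigger}
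Let $f(v)=\bar v-\bar v^3$. Consider either $\mu(x)=-x$ and $u(0,\cdot)=\psi_\alpha$, or $\mu=0$ and $u(0,x)=\psi_\alpha(2\cos\pi x_1,\dots,2\cos\pi x_d)$. In each case there is a time $T=O(d)$, independent of $\alpha$, with $u(T,0)\ge1/2$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:trigger}]
We have $0\le u\le1$, and hence $u(1,\cdot)\ge P_1u(0,\cdot)$. Moreover, $f(v)\ge3v/4$ on $[0,1/2]$.

In the first case the coordinates of $X^x_1$ are independent Gaussians with means $x_i/e$ and variance $1-e^{-2}$. Hence $u(1,x)\ge e^{-a(d+|x|^2)}$ for an absolute constant $a\ge1$. Put
\[
\underline u(s,x)=m(s)\exp(-ae^{-2s}|x|^2),\qquad m(s)=\exp\big(\tfrac34s-2ad+ade^{-2s}\big).
\]
Then $\underline u(0,\cdot)\le u(1,\cdot)$ and
\[
\partial_s\underline u-\Delta\underline u+x\cdot\nabla\underline u=\big(\tfrac34-4a^2e^{-4s}|x|^2\big)\underline u .
\]
So $\underline u$ is a subsolution up to the first time $s_*$ with $m(s_*)=1/2$. We have $s_*\le3ad$ and take $T=1+s_*$.

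In the second case the heat kernel of the circle at time $1$ is at least $1/2$, and each of the sets $\{\pm2\cos\pi x_i\ge1\}$ has normalized measure $1/3$. Hence $u(1,\cdot)\ge6^{-d}$. We compare with $6^{-d}e^{3s/4}$ until this function reaches $1/2$.
\end{proof}

\begin{lemma}[Nucleation]\label{lem:nucleation}
Let $f_0\colon\R\to\R$ interpolate linearly between the points
\[
(-1,0.1),\quad(-0.96,-0.1),\quad(-0.5,4),\quad(1,4),\quad(2,-1)
\]
and be constant on $(-\infty,-1]$ and on $[2,\infty)$. Let $T=(d+5)\sqrt d$ and $\mu=0$. Let $f$ be Borel measurable and Lipschitz in its last argument with $|f(t,x,v)-f_0(v)|\le0.02$, and let $u$ be a bounded solution of \eqref{eq:pde} on $[0,T]$.
\begin{enumerate}[\upshape(i)]
\item If $|u(0,\cdot)+0.98|\le0.02$, then $u\le-0.96$.
\item If $|u(0,\cdot)+0.98-2\psi_\alpha|\le0.02$, then $u(T,x)\ge1$ for $|x|\le d$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:nucleation}]
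The constant $-0.96$ is a supersolution, which proves (i). For (ii), let $q(s)$ equal $1$ for $s\le d$, $\cos(s-d)$ for $d\le s\le d+\pi$, and $-1$ for $s\ge d+\pi$. Put
\[
\underline u(t,x)=q(|x-x_t|),\qquad x_t=(1-t/T)(d+5)\alpha .
\]
This function has a Lipschitz gradient, and $|\dot x_t|=1$. Since $\psi_\alpha=1$ on the ball of radius $d+4$ about $x_0$, we have $\underline u(0,\cdot)\le u(0,\cdot)$. Where $d<|x-x_t|<d+\pi$,
\[
\partial_t\underline u-\Delta\underline u\le2|q'|-q''=F(\underline u),\qquad F(v)=v+2\sqrt{1-v^2}.
\]
The concave function $F$ satisfies $F\le-0.4$ on $[-1,-0.96]$, $F'(-0.96)<8$, and $F\le\sqrt5$. The slope of $f_0$ on $[-0.96,-0.5]$ exceeds $8$. Hence $F\le f_0-0.02$ on $[-1,1]$. Outside the annulus $\underline u=\pm1$, and $f_0(\pm1)\ge0.1$. Thus $\underline u$ is a subsolution, and (ii) follows from $x_T=0$.
\end{proof}

\begin{lemma}[A stationary equation]\label{lem:stationary}
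For either choice of sign, the equation
\[
\Delta u-x\cdot\nabla u+\bar u-u\pm\psi_\alpha=0
\]
has a unique bounded solution, and $1<\pm u\le2$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:stationary}]
By symmetry we may take the plus sign. Let $Q=\int_0^\infty e^{-s}P_s\,ds$ for $\mu(x)=-x$. A bounded continuous function is a solution if and only if $u=Q(\bar u+\psi_\alpha)$. The function $u_*=1+Q\psi_\alpha$ takes values in $(1,2]$ and is a solution. Every bounded solution satisfies $u\le u_*$, because $\bar u\le1$. The standard Gaussian measure $\nu$ is invariant for $Q$, so
\[
\int(u-\bar u)\,d\nu=\int\psi_\alpha\,d\nu=\int(u_*-\bar u_*)\,d\nu .
\]
Since $u_*>1$, we have $u-\bar u<u_*-\bar u_*$ wherever $u<u_*$. Hence $u=u_*$.
\end{proof}

\subsection{The curse of dimensionality for Monte Carlo algorithms}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
In settings (A) and (B) take the initial values from Lemma~\ref{lem:trigger} together with the initial value $0$, whose solution is $0$. In setting (C) take $f=f_0$ and the initial values $-0.98$ and $-0.98+2\psi_\alpha$. For the stationary problem take the equations of Lemma~\ref{lem:stationary}. All solutions take values in $[-2,2]$. By Lemmas~\ref{lem:compose} and~\ref{lem:elementary}, the hypotheses of Theorem~\ref{thm:intro} hold with an absolute constant $\kappa$.

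In each family there are background data and $2^d$ disjoint sets $O_\alpha\subseteq\R^d$ with the following property. For every $\alpha$, two members of the family agree with the background outside $O_\alpha$ and have target values which differ by at least $1/2$.

Consider an algorithm of cost $n$. Run it on the background data, and stop it after $n$ evaluations. Each run visits at most $n$ of the sets $O_\alpha$, so some $O_\alpha$ is visited with probability at most $n2^{-d}$. Outside this event, the runs on the two corresponding members, with the same random input, give the same output. Both runs succeed with probability at least $1/3$, and then their outputs differ. Hence $n2^{-d}\ge1/3$.
\end{proof}

\begin{cor}\label{cor:np}
Let $\mu(x)=-x$, $f(v)=\bar v-\bar v^3$, and let $T$ be the time from Lemma~\ref{lem:trigger}. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time algorithm computes $u(T,0)$ to accuracy $1/5$ with probability at least $2/3$ from a DNN with rational parameters which realizes $u(0,\cdot)\colon\R^d\to[0,1]$.
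\end{cor}

\begin{proof}[Proof of Corollary~\ref{cor:np}]
Given a Boolean formula in conjunctive normal form, identify its literals with the functions $\pm x_i$. Let $u(0,x)$ be the minimum over the clauses of the maximum of their literals, truncated to $[0,1]$. A DNN for this function can be written down in polynomial time. If the formula is unsatisfiable, then $u=0$. If $\alpha$ satisfies it, then $u(0,\cdot)\ge\psi_\alpha$, and so $u(T,0)\ge1/2$.
\end{proof}

\subsection{Sharpness of the waiting time}

Let $\mu(x)=-x$ and $f=0$. For $T\ge\ln(1+\sqrt d)$, Theorem~\ref{thm:main} gives approximations of polynomial size on $[0,1]^d$ for all Borel initial values bounded by $1$. The following result shows that this fails for $T=a\ln d$ with any fixed $a\in(0,1/2)$.

\begin{prop}\label{prop:cutoff}
There is an absolute constant $c>0$ with the following property. Let $\mu(x)=-x$, $d\in\N$, and $T>0$. There is a Borel function $\varphi\colon\R^d\to[-1,1]$ such that every DNN which approximates $P_T\varphi$ uniformly on $[0,1]^d$ within $1/4$ has at least $c\exp(de^{-2T}/96)$ parameters.
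\end{prop}

\begin{proof}[Proof of Proposition~\ref{prop:cutoff}]
Let $m=\lfloor\frac14\exp(de^{-2T}/32)\rfloor$. We may assume that $m\ge1$. By Hoeffding's inequality, a Hamming ball of radius $d/4$ contains at most a fraction $e^{-d/8}$ of $\{0,1\}^d$. Hence there are $x_1,\dots,x_m\in\{0,1\}^d$ with mutual Euclidean distances at least $\sqrt d/2$.

Given signs $\epsilon_1,\dots,\epsilon_m$, let $\varphi=\epsilon_j$ on the Voronoi cell of $e^{-T}x_j$. The Gaussian vector $X_T^{x_j}$ has mean $e^{-T}x_j$ and covariance at most the identity. It misses this cell with probability at most $m\exp(-de^{-2T}/32)\le1/4$. Thus $\epsilon_jP_T\varphi(x_j)\ge1/2$.

Suppose that $S$ parameters suffice for every choice of signs. Then networks with at most $S$ parameters realize all $2^m$ sign patterns on $x_1,\dots,x_m$. There are at most $2^S$ architectures. Each has VC dimension $O(S^2)$, because a class with $k$ real parameters which is evaluated by $n$ arithmetic operations and comparisons has VC dimension $O(kn)$ \cite{GJ}. Sauer's lemma gives $2^m\le2^S(m+1)^{O(S^2)}$. Hence $m+1=O(S^3)$, which is the claim.
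\end{proof}

\end{document}
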